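# Worst-Case Indirect Rate-Distortion Function of Binary Sources with Memory: Two Exact Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary ergodic binary source is observed through a binary symmetric channel with crossover probability $0<p<1/2$ and is compressed under Hamming distortion. For an i.i.d. source, Kipnis, Rini and Goldsmith computed the indirect rate-distortion function and bounded it in terms of the entropy of the observation. We study the best possible bound of this kind: the supremum over all sources whose observation has entropy rate at most that produced by a Bernoulli($\alpha$) source. Their closed-form bound turns out to hold for every source up to distortion $2p(1-p)$, and to fail for some source at each larger distortion below $1/2$. For $p<\alpha<1/2$ and distortions slightly above $p$, the supremum is attained by the i.i.d. source, which is the *easiest* source in the noiseless problem. On an explicit interval of larger distortions, nonempty when $p$ is small, the supremum is an explicit linear function approached by random codes. For fixed $\alpha$ and $p\to0$, the change between the two regimes occurs at distortion $(2+o(1))p$.

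## I. INTRODUCTION

The Rate-Distortion Function (RDF) of a source with memory can rarely be computed, so one usually relies on bounds that depend on a single statistic of the source. For a binary source with entropy rate $\bar H(X)$, the standard example is the Shannon lower bound $R_X(D)\ge \bar H(X)-h(D)$, where $h$ is the binary entropy function. It implies that the i.i.d. source is the easiest to compress among all sources with the same entropy rate.

In *indirect* source coding the encoder sees only a noisy version $Y$ of the source. The natural statistic is then the entropy rate $\bar H(Y)$, which a sensor can estimate from its own data. Let the noise be a Binary Symmetric Channel (BSC) with crossover probability $p$. Let $R_\alpha(D)$ be the indirect RDF (iRDF) of an i.i.d. Bernoulli($\alpha$) source, and let $\beta=\mathbb P(Y_i=1)$. Kipnis, Rini and Goldsmith [1] expressed $R_\alpha$ through the root of an equation and showed that

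$$
R_\alpha(D)\le h(\beta)-h(\Delta),\qquad \Delta\triangleq\frac{D-p}{1-2p},\qquad p\le D\le\alpha. \tag{1}
$$

This expression has the form of the Shannon lower bound, yet it is an *upper* bound. The reversal suggests that noise may turn the i.i.d. source from the easiest source into the hardest one.

To examine this we study $R^\star(D)$, the supremum of the iRDF over all stationary ergodic binary sources with $\bar H(Y)\le h(\beta)$. It is the smallest upper bound that follows from this entropy constraint alone.

**Related Work:** Indirect source coding and its reduction to a direct problem go back to [2]–[5]. In the direct problem, Gray [6] showed that the Shannon lower bound is tight at low distortion for binary symmetric Markov sources. For memoryless sources in Gaussian noise, [7] and [8] bound the iRDF from below by entropy powers and from above by variances. There, as in the direct problem, the entropy of the source identifies a best case.

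The closest work on sources with memory concerns denoising by compression [9]–[11]. Compressing $Y$ at a distortion equal to the noise level takes rate $\bar H(Y)-h(p)$ and acts as sampling from the posterior. This gives the single point $\Delta=p$ of Theorem 4 below, and it is the starting point of our test channel. Estimation from an i.i.d. binary observation compressed under Hamming distortion is analyzed in [12]. We are not aware of an earlier determination of $R^\star$ on any interval where it is positive.

We also borrow the use of the conditional law of one observation given all the others from [13] and [14]. The tempered posterior in Lemma 8 comes from the analysis of exponential weights [15], [16].

**Contributions:** Let $0<\alpha,p<1/2$.

1. The bound (1), with $\bar H(Y)$ in place of $h(\beta)$, holds for every source when $p\le D\le 2p(1-p)$. This range cannot be enlarged (Theorem 4).
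2. If $p<\alpha$, then $R^\star=R_\alpha$ on an interval $[p,D_c]$ with $D_c>p$. On this interval the formula of [1] is the exact worst case over sources with arbitrary memory (Theorem 5).
3. On an explicit interval of larger distortions, nonempty for small $p$, the function $R^\star$ is linear and is approached by sources built from random codes (Theorem 7).

Put $J=h(\beta)-h(p)$, in nats. For fixed $\alpha$ and $\varepsilon\in(0,1)$ and all small enough $p$, these results give

$$
R^\star(D)=
\begin{cases}
R_\alpha(D), & p\le D\le(2-\varepsilon)p,\\[2pt]
J+D\log\left(2e^{-J}-1\right), & (2+\varepsilon)p\le D\le D^\circ-\varepsilon,\\[2pt]
\log2-h(\Delta)-O(p^2), & D^\circ+\varepsilon\le D\le 1/2,
\end{cases}
\tag{2}
$$

where $D^\circ\triangleq 1-e^{h(\alpha)}/2$. Moreover, $R^\star(D)>R_\alpha(D)$ for $(2+\varepsilon)p\le D<1/2$.

Sec. II sets up the problem, Sec. III contains the results, and Sec. IV concludes. A single-letter inequality needed for Theorem 5 is proved in the appendices.

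## II. PROBLEM STATEMENT

Logarithms are natural. We write $\bar x=1-x$ for numbers, $x\star y=x\bar y+\bar xy$, and $d(\cdot,\cdot)$ for the Hamming distance. Fix $0<p<1/2$ and put

$$
\rho\triangleq1-2p,\qquad k\triangleq 2p\bar p/\rho .
$$

Let $X^n$ have any law on $\{0,1\}^n$. Let $Y^n=X^n\oplus Z^n$, where $Z^n$ is i.i.d. Bernoulli($p$) and independent of $X^n$. Define

$$
R_n(D)\triangleq\frac1n\min\left\{I(Y^n;\hat X^n):\ \mathbb E\,d(X^n,\hat X^n)\le nD\right\},
$$

where the minimum is over test channels $P_{\hat X^n|Y^n}$, and is $+\infty$ if none is feasible. This function is convex and non-increasing, and $R_n(p)\le H(Y^n)/n$. We call a pair $(D,R)$ *attainable* if $R_n(D)\le R$. The iRDF of a process is $R_{X|Y}(D)=\liminf_n R_n(D)$.

### A. Relevant results

We recall the single-letter computation of [1] in the form that we need. Consider one use of the BSC with $\mathbb P(Y=1)=\xi\in[p,\bar p]$. By Bayes' rule, every test channel satisfies

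$$
\mathbb P(\hat X\ne X)=p+u(\xi)\,\mathbb P(Y=1,\hat X=0)+v(\xi)\,\mathbb P(Y=0,\hat X=1), \tag{3}
$$

where

$$
\begin{aligned}
u(\xi)&\triangleq2\,\mathbb P(X=1|Y=1)-1=1/\rho-k/\xi,\\
v(\xi)&\triangleq2\,\mathbb P(X=0|Y=0)-1=1/\rho-k/\bar\xi .
\end{aligned}
$$

The *backward channel* $(a,b)$ is given by $a=\mathbb P(Y=1|\hat X=0)$ and $b=\mathbb P(Y=0|\hat X=1)$, with $a+b<1$. It can be realized whenever $a\le\xi\le\bar b$. The law of $\hat X$ is then

$$
w_0=\frac{\bar b-\xi}{1-a-b},\qquad w_1=\frac{\xi-a}{1-a-b}.
$$

The resulting conditional entropy $H(Y|\hat X)$ and distortion in excess of $p$ are

$$
\mathcal H_{a,b}(\xi)\triangleq w_0h(a)+w_1h(b),\qquad \mathcal D_{a,b}(\xi)\triangleq w_0\,a\,u(\xi)+w_1\,b\,v(\xi).
$$

The first is affine in $\xi$. The second is concave, since expanding the products gives

$$
\mathcal D_{a,b}(\xi)=(\text{affine in }\xi)-\frac{k}{1-a-b}\left(\frac{a\bar b}{\xi}+\frac{b\bar a}{\bar\xi}\right). \tag{4}
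$$

For $0\le\Delta<1/2$, the function $\mathcal D_{\Delta,\Delta}$ is also symmetric about $1/2$. Hence

$$
\mathcal D_{\Delta,\Delta}(\xi)\le\mathcal D_{\Delta,\Delta}(1/2)=\rho\Delta, \tag{5}
$$

which proves (1).

Now let $r>0$ and suppose that $u(\xi),v(\xi)>0$. With $A=A(\xi)\triangleq e^{-ru(\xi)}$ and $B=B(\xi)\triangleq e^{-rv(\xi)}$, set

$$
a(\xi)\triangleq\frac{A(1-B)}{1-AB},\qquad b(\xi)\triangleq\frac{B(1-A)}{1-AB}, \tag{6}
$$

$$
G(\xi)\triangleq-\bar\xi\log(1-a(\xi))-\xi\log(1-b(\xi))=\sum_{m\ge1}\frac{\bar\xi A^m+\xi B^m-A^mB^m}{m}. \tag{7}
$$

The channel (6) satisfies $a=A\bar b$ and $b=B\bar a$. Bounding $H(Y|\hat X)$ by the cross-entropy with respect to this channel and using (3), we get, for every test channel,

$$
H(Y|\hat X)-r\left(\mathbb P(\hat X\ne X)-p\right)\le G(\xi). \tag{8}
$$

Equality holds when the backward channel is (6). For $p<\alpha<1/2$ and $\beta=\alpha\star p$ we have $v(\beta)\ge u(\beta)=(\alpha-p)/\beta>0$, so

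$$
R_\alpha(D)\ge h(\beta)-r(D-p)-G(\beta)\qquad\text{for all }r>0. \tag{9}
$$

The formula of [1] states that (9) is tight at the best $r$ when $p<D<\alpha$. We use only the inequality.

### B. Worst-case iRDF

For $0<\alpha<1/2$ and $\beta=\alpha\star p$, define

$$
R^\star(D)\triangleq\sup\left\{R_{X|Y}(D):\ X\text{ stationary ergodic},\ \bar H(Y)\le h(\beta)\right\},\qquad p\le D\le\tfrac12 .
$$

The i.i.d. source belongs to this class, so $R^\star\ge R_\alpha$. We will also compare $R^\star$ with

$$
L(D)\triangleq\max_{0\le r\le\mu}\left[\log\frac{2}{1+e^{-r}}-rD\right]=
\begin{cases}J-\mu D,&0\le D\le D_J,\\ \log2-h(D),&D_J\le D\le1/2,\end{cases}
\tag{10}
$$

where

$$
J\triangleq h(\beta)-h(p),\qquad \mu\triangleq-\log(2e^{-J}-1),\qquad D_J\triangleq1-e^J/2 .
$$

The linear part of $L$ is the tangent from $(0,J)$ to the curve $\log 2-h(D)$.

## III. RESULTS

### A. Preliminaries

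For upper bounds it is enough to consider finite blocks that meet the entropy constraint without any slack term.

**Proposition 1.** *Let $D>p$. If $R_n(D)\le R_0$ for every $n$ and every $X^n$ with $H(Y^n)\le nh(\beta)$, then $R^\star(D)\le R_0$.*

*Proof:* A process in the class has $H(Y^n)\le nh(\beta)+o(n)$. Since $h(p)<h(\beta)$, appending zeros to $X^n$ gives a vector of length $n'=n+o(n)$ that satisfies the hypothesis. The added observations are independent noise, which the encoder can simulate. Thus $(n'D/n,\ n'R_0/n)$ is attainable for $X^n$. Mixing this pair with $(p,\log2)$, with weight $o(1)$ on the latter, gives $R_n(D)\le R_0+o(1)$. ∎

Write $Y_{\setminus i}$ for all observations other than $Y_i$, and let

$$
\xi_i\triangleq\mathbb P(Y_i=1|Y_{\setminus i})\in[p,\bar p].
$$

The cost of an error at position $i$ is determined by $\xi_i$. However, if the backward channel at position $i$ were chosen from $\xi_i$, then $\hat X_i$ would carry information about the other observations, at a cost in rate. The next proposition shows that the choice can be made from a *noisy copy* of them at no cost.

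**Proposition 2.** *Let $W^n$ be the output of a BSC($\delta$) with input $Y^n$, where $0<\delta\le1/2$. Let $a_i,b_i\in[0,\,p\delta/\bar\delta]$ be functions of $W_{\setminus i}$. There is a test channel with*

$$
I(Y^n;\hat X^n)\le H(Y^n)-\sum_i\mathbb E\,\mathcal H_{a_i,b_i}(\xi_i),\qquad
\mathbb E\,d(X^n,\hat X^n)=np+\sum_i\mathbb E\,\mathcal D_{a_i,b_i}(\xi_i).
$$

*Proof:* Given $Y^n$, generate $W^n$ and, independently, a sample $V^n$ from the posterior $P_{X^n|Y^n}$. The pair $(V^n,Y^n)$ has the law of $(X^n,Y^n)$. Therefore the $Y_i$ are independent given $(V^n,W^n)$, and each takes either value with conditional probability at least

$$
\frac{p\delta}{p\delta+\bar p\bar\delta}\ge \frac{p\delta}{\bar\delta}.
$$

Given $(V^n,W^n)$, we may therefore generate each $\hat X_i$ from $Y_i$, independently over $i$, with backward channel $(a_i,b_i)$. The $Y_i$ remain independent given $(V^n,W^n,\hat X^n)$, so

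$$
H(Y^n|\hat X^n)\ge H(Y^n|V^n,W^n,\hat X^n)=\sum_i\mathbb E\left[h(a_i)1_{\{\hat X_i=0\}}+h(b_i)1_{\{\hat X_i=1\}}\right]. \tag{11}
$$

Let $\mathcal F_i=(Y_{\setminus i},W_{\setminus i})$. The probability that $Y_i=1$ given $(V^n,W^n,Y_{\setminus i},\hat X_i)$ is $a_i$ or $\bar b_i$, according to the value of $\hat X_i$. This is a function of $(\mathcal F_i,\hat X_i)$. Hence the backward channel of $(Y_i,\hat X_i)$ given $\mathcal F_i$ is again $(a_i,b_i)$. Since $\mathbb P(Y_i=1|\mathcal F_i)=\xi_i$, the $i$th term of (11) equals $\mathbb E\,\mathcal H_{a_i,b_i}(\xi_i)$.

Finally, given $\mathcal F_i$, the pair $(X_i,Y_i)$ is one use of the BSC($p$), and $X_i-Y_i-\hat X_i$ is a Markov chain. The distortion follows from (3). ∎

Our lower bounds come from a random code to which a Bernoulli sequence is added. The argument combines a standard union bound with the variational formula for mutual information.

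**Proposition 3.** *Let $0\le\gamma<\alpha$ and $r\ge0$. For independent $S\sim\mathrm{Bern}(\gamma)$ and $Z\sim\mathrm{Bern}(p)$, put*

$$
T=S\oplus Z,\qquad \psi(T)=\mathbb E[(-1)^S|T],\qquad \tau=\mathbb E\tanh\frac{r\psi(T)}2 .
$$

*If $\log(1+|\tau|)\le J_\gamma\triangleq h(\beta)-h(\gamma\star p)$, then*

$$
R^\star(D)\ge r\left(\tfrac12-D\right)-\mathbb E\log\cosh\frac{r\psi(T)}2. \tag{12}
$$

*In particular, $R^\star\ge L$.*

*Proof:* Draw $\lfloor e^{\ell J_\gamma}\rfloor$ words $c(j)\in\{0,1\}^\ell$ independently and uniformly. For a fixed $\hat x\in\{0,1\}^\ell$, the variables

$$
U_j=e^{-\ell J_\gamma}\prod_{i=1}^\ell\left(1+\tau(-1)^{\hat x_i\oplus c_i(j)}\right)
$$

are independent, lie in $[0,1]$, and have total mean at most one. Thus $\mathbb E\exp(\sum_jU_j)\le e^{e-1}$, and $\mathbb P(\sum_jU_j>\ell+2)<e^{-\ell}$. By the union bound, some code has $\sum_jU_j\le\ell+2$ for all $\hat x$. For this code, the average of the displayed product over the codewords is at most $2\ell+4$.

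Let $C$ be a concatenation of independent, uniformly chosen codewords, shifted by a uniform phase. Let $X_i=C_i\oplus S_i$, where the $S_i$ are i.i.d. Bernoulli($\gamma$) and independent of $C$. This process is stationary and ergodic. Since $Y_i=C_i\oplus T_i$, it satisfies $\bar H(Y)\le J_\gamma+h(\gamma\star p)=h(\beta)$.

Take a test channel with distortion at most $D$, and put $\sigma_i=(-1)^{\hat X_i\oplus C_i}$. Then $\mathbb P(\hat X_i\ne X_i)=\frac12-\frac12\mathbb E[\sigma_i\psi(T_i)]$. Define

$$
\Pi(\hat X^n,C^n,T^n)=\prod_{i=1}^n\frac{e^{r\sigma_i\psi(T_i)/2}}{\cosh(r\psi(T_i)/2)}=\prod_{i=1}^n\left(1+\sigma_i\tanh\frac{r\psi(T_i)}2\right).
$$

For a fixed $\hat x^n$, average over $T^n$ and then, given the phase, over the codewords. At most $2\ell$ positions lie in incomplete blocks, so

$$
\mathbb E\,\Pi(\hat x^n,C^n,T^n)\le4^\ell(2\ell+4)^{n/\ell}.
$$

The Donsker–Varadhan inequality gives

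$$
I(Y^n;\hat X^n)=I(C^n,T^n;\hat X^n)\ge\mathbb E\log\Pi-\log\left(4^\ell(2\ell+4)^{n/\ell}\right).
$$

Here $\mathbb E\log\Pi$ is at least $n$ times the right side of (12). Letting $n\to\infty$ and then $\ell\to\infty$ proves (12).

For $\gamma=0$ we have $\psi=1$ and $1+\tau=2/(1+e^{-r})$. The hypothesis becomes $r\le\mu$, and (12) becomes the bracket in (10). ∎

### B. Range of the closed-form bound

**Theorem 4.** *For every $n$, every law of $X^n$ and every $p\le D\le2p\bar p$,*

$$
R_n(D)\le\frac1nH(Y^n)-h(\Delta). \tag{13}
$$

*For every $2p\bar p<D<1/2$, there is a stationary ergodic source with $R_{X|Y}(D)>0\ge\bar H(Y)-h(\Delta)$.*

*Proof:* In the first range $0\le\Delta\le p$. Apply Proposition 2 with $\delta=1/2$ and $a_i=b_i=\Delta$, and use (5).

In the second range $p<\Delta<1/2$, so we may choose $\alpha$ with $\beta=\Delta$. Proposition 3 then gives $R^\star(D)\ge L(D)>0$. ∎

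### C. Main result

At low distortion, (13) can be improved all the way to the iRDF of the i.i.d. source.

**Theorem 5.**

*(a) For every $0<p<\alpha<1/2$ there is $D_c>p$ such that $R^\star(D)=R_\alpha(D)$ for $p\le D\le D_c$.*

*(b) Fix $\alpha\in(0,1/2)$ and $\varepsilon\in(0,1)$. For all small enough $p$, one can take $D_c=(2-\varepsilon)p$.*

The proof uses Proposition 2 with the channel (6), tuned to an estimate of $\xi_i$ formed from $W_{\setminus i}$. The estimate loses some information, and the concavity in (4) compensates for the loss. We first state this as a single-letter inequality.

Fix $r>0$. With $c=rk$, $q=e^{-r(\rho+k)}$ and $t=\bar\xi/\xi$, we have $A(\xi)=qe^{ct}$ and $B(\xi)=qe^{c/t}$. Put

$$
t_0=\bar\beta/\beta,\qquad z=ct_0,\qquad A_0=A(\beta),\qquad A_1=(1+2z)A_0,
$$

and define $\beta_1<\beta$ by $A(\beta_1)=A_1$. We consider only those $r$ for which $A_1<1$. On $[\beta_1,\bar\beta_1]$ we then have

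$$
q\le A,B\le A_1,\qquad q(1-A_1)\le a(\xi),b(\xi)\le A_1. \tag{14}
$$

For $\eta\in[p,\bar p]$, let $\eta'$ be the nearest point of $[\beta_1,\bar\beta_1]$, and define

$$
\Gamma_\eta(\xi)\triangleq\mathcal H_{a,b}(\xi)-r\mathcal D_{a,b}(\xi),\qquad(a,b)=(a(\eta'),b(\eta')).
$$

Finally, let

$$
\lambda\triangleq-\frac{G'(\beta)}{h'(\beta)},\qquad\Lambda(\xi)\triangleq G(\beta)+\lambda\left(h(\beta)-h(\xi)\right),\qquad\phi(\xi)\triangleq h(\xi)+h(\delta)-h(\xi\star\delta).
$$

The number $\phi(\xi)\in[0,h(\delta)]$ is the conditional entropy of a Bernoulli($\xi$) bit given its image under a BSC($\delta$).

Call $r$ *admissible* if there is $\delta\in(0,1/2]$ such that $A_1\le\min\{1/16,\ p\delta/\bar\delta\}$, $\lambda>0$, and

$$
\mathbb E\,\Gamma_\eta(\xi)\ge\Lambda(\eta)+\lambda\left(\phi(\eta)-\mathbb E\,\phi(\xi)\right) \tag{15}
$$

for every random variable $\xi\in[p,\bar p]$, where $\eta=\mathbb E\,\xi$.

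**Lemma 6.** *(a) For fixed $p<\alpha<1/2$, every large enough $r$ is admissible. (b) Fix $\alpha\in(0,1/2)$ and $\theta\in(0,1)$. For all small enough $p$, every $r\ge\log\frac1{\theta p}$ is admissible.*

The lemma is proved in Appendices A and B.

*Proof of Theorem 5:* Let $H(Y^n)\le nh(\beta)$, and let $r$ be admissible with parameter $\delta$. Put

$$
\eta_i=\mathbb P(Y_i=1|W_{\setminus i})=\mathbb E[\xi_i|W_{\setminus i}].
$$

By the chain rule, and because conditioning reduces entropy,

$$
\begin{aligned}
H(Y^n)&=H(W^n)-nh(\delta)+H(Y^n|W^n)\\
&\ge\sum_i\left[H(W_i|W_{\setminus i})-h(\delta)+H(Y_i|Y_{\setminus i},W^n)\right]\\
&=\sum_i\mathbb E\left[h(\eta_i)-\phi(\eta_i)+\phi(\xi_i)\right].
\end{aligned}
$$

Apply (15) conditionally on $W_{\setminus i}$ and sum over $i$. Together with the last display, this gives

$$
\sum_i\mathbb E\,\Gamma_{\eta_i}(\xi_i)\ge nG(\beta)+\lambda\left(nh(\beta)-H(Y^n)\right)\ge nG(\beta).
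$$

Now use Proposition 2 with $(a_i,b_i)=(a(\eta_i'),b(\eta_i'))$. By (14) and (9), it yields an attainable pair $(D',R')$ such that

$$
R'+rD'\le h(\beta)+rp-G(\beta)\le R_\alpha(D)+rD\quad\text{for all }D\ge p, \tag{16}
$$

$$
R'\le h(\beta)-h\left(q(1-A_1)\right). \tag{17}
$$

Suppose that every $r\ge r_c$ is admissible, and that $D>p$ satisfies

$$
h(\beta)-R_\alpha(D)\le h\left(q(1-A_1)\right)\Big|_{r=r_c}. \tag{18}
$$

We claim that $R_n(D)\le R_\alpha(D)$. The convex function $R_n$ has a supporting line at $D$, with slope $-r\le0$. Thus $R_n(D)\le R'+r(D'-D)$ for every attainable pair $(D',R')$.

If $r\ge r_c$, the claim follows from (16). If $r<r_c$, take the pair $(D',R')$ constructed for $r_c$. When $D'\le D$, (17) and (18) give $R_n(D)\le R'\le R_\alpha(D)$. When $D'>D$, (16) gives $R_n(D)\le R'+r_c(D'-D)\le R_\alpha(D)$.

By Proposition 1, it remains only to verify (18) and to treat $D=p$.

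*(a)* Take $r_c$ from Lemma 6(a). Since $G(\beta)\to0$ as $r\to\infty$, (9) shows that $R_\alpha(D)\to h(\beta)=R_\alpha(p)$ as $D\downarrow p$. So (18) holds on some interval $(p,D_c]$. At $D=p$, every source in the class has $R_{X|Y}(p)\le h(\beta)$.

*(b)* Take $\theta=1-\varepsilon/2$ and $r_c=\log\frac1{\theta p}$. At this slope $c\to0$ as $p\to0$. Since $1\le\rho+k\le1+k$, both $q$ and $A_1$ equal $(\theta+o(1))p$, and $G(\beta)=O(p)$. The right side of (18) is therefore $(\theta+o(1))\,p\log(1/p)$. For $D\le(2-\varepsilon)p$, (9) with $r=r_c$ bounds the left side by $(1-\varepsilon+o(1))\,p\log(1/p)$. ∎

### D. Larger distortions

Beyond $2p\bar p$ the coded sources of Proposition 3 become relevant. Let

$$
\mu_0\triangleq\max_{\nu\ge0}\ \nu\,\frac{\bar p-pe^{2\nu}}{\bar p+pe^{2\nu}},\qquad \kappa\triangleq1-\frac{\mu}{\mu_0}.
$$

**Theorem 7.** *If $\mu<\mu_0$, then*

$$
R^\star(D)=J-\mu D\qquad\text{for}\quad\frac{2p\bar p}{\kappa}\le D\le\kappa D_J .
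$$

For example, when $p=0.01$ and $\alpha=0.02$, we have $J\approx0.0773$, $\mu\approx0.161$ and $\mu_0>1$. The theorem then determines $R^\star$ on $[0.024,\,0.385]$.

The upper bound needs a test channel whose errors are offset by a saving in rate. A sample from the posterior saves nothing relative to $I(X^n;Y^n)$, but a sample from a tempered posterior does.

**Lemma 8.** *For every law of $X^n$ there is a test channel with*

$$
I(Y^n;\hat X^n)+\mu_0\,\mathbb E\,d(X^n,\hat X^n)\le I(X^n;Y^n).
$$

*Proof:* Let $\nu$ attain the maximum that defines $\mu_0$, and take

$$
P(\hat x^n|y^n)\propto P_{X^n}(\hat x^n)\,e^{-\nu d(\hat x^n,y^n)}.
$$

For each $y^n$, this law minimizes $\mathrm{KL}(Q\|P_{X^n})+\nu\,\mathbb E_Q\,d(\cdot,y^n)$ over $Q$. Compare it with the true posterior and average over $Y^n$. Since $I(Y^n;\hat X^n)$ is at most the average divergence from $P_{X^n}$, we get

$$
I(Y^n;\hat X^n)+\nu\,\mathbb E\left[d(\hat X^n,Y^n)-d(X^n,Y^n)\right]\le I(X^n;Y^n). \tag{19}
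$$

The bracket equals $\sum_i1_{\{\hat X_i\ne X_i\}}(1-2Z_i)$.

Fix $X^n$ and $Z_{\setminus i}$, and let $e_j$ be the probability that $\hat X_i\ne X_i$ when $Z_i=j$. Changing $Z_i$ multiplies each weight, and hence the normalizing sum, by a factor in $[e^{-\nu},e^\nu]$. Thus $e_1\le e^{2\nu}e_0$, which rearranges to

$$
\bar pe_0-pe_1\ge\frac{\bar p-pe^{2\nu}}{\bar p+pe^{2\nu}}\left(\bar pe_0+pe_1\right).
$$

Average this inequality, sum over $i$, and substitute in (19). ∎

*Proof of Theorem 7:* The lower bound is Proposition 3. For the upper bound, let $H(Y^n)\le nh(\beta)$, so that $I(X^n;Y^n)\le nJ$. For some $D_0\ge0$, the following three pairs are attainable:

$$
P_1=(2p\bar p,\ J),\qquad P_2=(D_0,\ J-\mu_0D_0),\qquad P_3=(D_0+D_J,\ J-\mu D_J).
$$

The first comes from Theorem 4 and the second from Lemma 8. The third is obtained by passing the reconstruction of Lemma 8 through a BSC($D_J$), whose capacity is $\log2-h(D_J)=J-\mu D_J$.

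If $D_0\ge D$, mix $P_1$ and $P_2$, with weight $\zeta=(D-2p\bar p)/(D_0-2p\bar p)$ on $P_2$. The distortion is $D$ and the rate is

$$
J-\mu_0\zeta D_0\le J-\mu_0(D-2p\bar p)\le J-\mu_0(1-\kappa)D=J-\mu D.
$$

If $D_0<D$, mix $P_2$ and $P_3$, with weight $\zeta=(D-D_0)/D_J\le\kappa$ on $P_3$. The distortion is again $D$. Since $(1-\zeta)\mu_0\ge\mu$, the rate is

$$
J-(1-\zeta)\mu_0D_0-\mu(D-D_0)\le J-\mu D.
$$

Proposition 1 completes the proof. ∎

**Remark 9.** Theorem 7 also holds for the class of sources with $\bar H(X)\le J$. This class is contained in ours, and it contains the sources of Proposition 3 with $\gamma=0$. The supremum of the *direct* RDF over this class is $L$, by convexity and the proof of Proposition 3 with no noise. So, on the interval of Theorem 7, observation noise does not increase the worst-case rate at all.

We can now assemble the picture at low noise.

**Corollary 10.** *Fix $\alpha\in(0,1/2)$ and $\varepsilon\in(0,1)$. For all small enough $p$, (2) holds with an implied constant that depends only on $\alpha$ and $\varepsilon$. Moreover, $R^\star(D)>R_\alpha(D)$ for $(2+\varepsilon)p\le D<1/2$.*

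*Proof:* The first line of (2) is Theorem 5(b). As $p\to0$, the slope $\mu$ stays bounded, $\mu_0\to\infty$ and $D_J\to D^\circ$. So $\kappa\to1$, and the second line follows from Theorem 7.

For the third line, passing $Y^n$ through a BSC($\Delta$) gives $R^\star(D)\le\log2-h(\Delta)$. In the other direction, take $r=\rho^{-1}\log(\bar\Delta/\Delta)$ in Proposition 3. This slope is bounded on the range in question, and for any $\gamma$,

$$
1+|\tau|\le1+\tanh(r/2)=2-2D+O(p)\le e^{h(\alpha)}-2\varepsilon+O(p).
$$

The hypothesis of Proposition 3 therefore holds for a small $\gamma>0$ that depends only on $\alpha$ and $\varepsilon$. For $p<\gamma$, the variable $|\psi(T)|$ takes the values $u(\gamma\star p)$ and $v(\gamma\star p)$. Both are $\rho+O(p)$, and $\mathbb E|\psi(T)|=\rho$. By Taylor's theorem, the right side of (12) is

$$
r\left(\tfrac12-D\right)-\log\cosh(r\rho/2)-O(p^2)=\log2-h(\Delta)-O(p^2).
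$$

For the last claim we show that $R_\alpha(D)<L(D)$. This is clear for $\alpha\le D<1/2$, where $R_\alpha(D)=0$. For $D_J\le D<\alpha$, we use (1) and $h(D)\le h(\Delta)+h(p)$ to get

$$
L(D)-R_\alpha(D)\ge\log2-h(\beta)-h(p)>0.
$$

At $D=(2+\varepsilon)p$, (1) gives

$$
L(D)-R_\alpha(D)\ge h(\Delta)-h(p)-\mu D=(\varepsilon+o(1))\,p\log(1/p)>0.
$$

Between this point and $D_J$, the function $L$ is linear and $R_\alpha$ is convex, so the inequality holds there as well. ∎

## IV. CONCLUSIONS

We have studied how far the results of [1] extend when the entropy rate of the observation is all that is known about the source. The closed-form bound holds for every source up to distortion $2p\bar p$, and no further. For $p<\alpha$, the exact i.i.d. formula is the worst case near the minimal distortion, so no bound based on this entropy constraint can improve it there. At low noise it remains the worst case up to about twice the noise level, after which coded sources are strictly harder.

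We have not determined $R^\star$ everywhere. Our proof gives no explicit value of $D_c$ for a fixed $p$. At low noise, (2) leaves open the windows around $2p$ and $D^\circ$, as well as the term of order $p^2$ in its last line.

## APPENDIX A

In this appendix we assume that $A_1\le\min\{1/16,p\}$ and prove that

$$
cA_0\le\lambda\le2ct_0(1+t_0)\sum_{m\ge1}(2+mz)A_0^m, \tag{20}
$$

$$
\Gamma_\eta(\eta)\ge\Lambda(\eta)\qquad\text{for all }\eta\in[p,\bar p]. \tag{21}
$$

Since $u(\beta_1)>0$, we have $\beta_1>2p\bar p>p$. By (8), for $\eta\in[\beta_1,\bar\beta_1]$ the function $\Gamma_\eta$ lies below $G$ near $\eta$ and touches it at $\eta$. Hence

$$
\Gamma_\eta(\eta)=G(\eta),\qquad\Gamma_\eta'(\eta)=G'(\eta),\qquad\eta\in[\beta_1,\bar\beta_1]. \tag{22}
$$

From (6), $a\bar b/(1-a-b)=\frac A{1-A}-\frac{AB}{1-AB}$. So (4) gives, with $A$ and $B$ evaluated at $\eta'$,

$$
\Gamma_\eta''(\xi)=2c\sum_{m\ge1}\left(\frac{A^m(1-B^m)}{\xi^3}+\frac{B^m(1-A^m)}{\bar\xi^3}\right)>0. \tag{23}
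$$

By symmetry it is enough to treat arguments in $(0,1/2]$.

*The interval $[\beta_1,1/2]$.* Use the variable $s=\log t=h'(\xi)\ge0$. Put $s_0=\log t_0$ and $F(s)=-G'(\xi)$, so that $\lambda=F(s_0)/s_0$. Differentiating (7) term by term gives $F=\sum_mF_m/m$. Here $F_m$ is obtained from $F_1$ by replacing $(q,c)$ with $(q^m,mc)$, and

$$
F_1(s)=M(s)-M(-s)-N(s),
$$

$$
M(s)=A\,(1+ct+ct^2),\qquad N(s)=cAB\,\omega(s),\qquad\omega(s)=4\sinh s+2\sinh2s .
$$

The function $M$ is a power series in $t=e^s$ with nonnegative coefficients, so all its derivatives in $s$ are positive.

For $s\ge0$, the first three derivatives of $\log(AB)$ in $s$ lie in $[0,ct]$, $[0,2ct]$ and $[0,ct]$. Those of $\log A$ all equal $ct$. It follows that, for $0\le j\le3$,

$$
0\le(AB)^{(j)}\le2B\,A^{(j)}.
$$

Also $0\le\omega^{(j)}\le4(t+t^2)^{(j)}$. By Leibniz's rule and $B\le1/16$,

$$
0\le N^{(j)}\le8B\,M^{(j)}\le\tfrac12M^{(j)},\qquad 0\le j\le 3.
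$$

Therefore

$$
\tfrac12M'(s)\le F_1'(s)\le2M'(s),\qquad F_1'''(s)\ge0. \tag{24}
$$

Since $F_1$ is odd, $F_1(0)=F_1''(0)=0$. Thus $F_1$ is convex, and $F_1(s)/s$ is positive and non-decreasing. The same argument applies to every $F_m$, so $F(s)/s$ is non-decreasing.

The derivative of $G-\Lambda$ in $\xi$ is $s\,(\lambda-F(s)/s)$. It is therefore nonpositive on $[\beta_1,\beta]$ and nonnegative on $[\beta,1/2]$. As $G(\beta)=\Lambda(\beta)$, this and (22) prove (21) on $[\beta_1,1/2]$.

*Bounds on $\lambda$.* By (24),

$$
F(s_0)\ge\tfrac12\left(M(s_0)-M(0)\right)\ge\tfrac12cA_0(t_0+t_0^2-2)\ge cA_0s_0 .
$$

Also $F_1(s_0)/s_0\le2M'(s_0)=2ct_0(1+t_0)(2+z)A_0$. Applying this bound to each $F_m$ and summing completes the proof of (20).

*The interval $[p,\beta_1]$.* Here $\Gamma_\eta=\Gamma_{\beta_1}$. Let

$$
t_1=\bar\beta_1/\beta_1=t_0\left(1+\frac{\log(1+2z)}{z}\right).
$$

Since $(1+2z)\log(1+2z)\ge2z$,

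$$
t_1A_1^m\ge t_0(3+2z)(1+2z)^{m-1}A_0^m\ge t_0(3+2mz)A_0^m .
$$

For $\xi\le\beta_1$ we have $\bar\xi/\xi^2=t(1+t)\ge t_1(1+t_0)$. By (23) and (20),

$$
\xi\bar\xi\,\Gamma_{\beta_1}''(\xi)\ge\frac{15}{16}\cdot2ct_0(1+t_0)\sum_{m\ge1}(3+2mz)A_0^m\ge\lambda=\xi\bar\xi\,\Lambda''(\xi).
$$

So $\Gamma_{\beta_1}-\Lambda$ is convex on $[p,\beta_1]$. By (22) and the first part of the proof, it has a nonnegative value and a nonpositive derivative at $\beta_1$. It is therefore nonnegative on $[p,\beta_1]$, which completes the proof of (21).

## APPENDIX B

### Proof of Lemma 6

If the lemma fails, there is a sequence of non-admissible pairs $(p,r)$ with $\alpha$ fixed and $r\to\infty$. Along it, either $p<\alpha$ is constant, or $p\to0$ and $e^{-r}\le\theta p$. We show that some terms of such a sequence are admissible. All estimates below are uniform in $\eta,\xi\in[p,\bar p]$.

Along the sequence, $\beta$ converges to a point of $(0,1/2)$, $u(\beta)$ converges to a positive number, and $k$ is bounded. Thus $z=O(r)$, and $A_0=e^{-ru(\beta)}$ and $A_1$ are exponentially small in $r$. Passing to a subsequence, we may assume that $c$ is either bounded away from zero or tends to zero.

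**Case 1: $c$ is bounded away from zero.** Then $1/p=O(r)$. Take $\delta=A_0^{1/2}$. Eventually $A_1\le\min\{1/16,\ p\delta/\bar\delta\}$, so Appendix A applies and $cA_0\le\lambda=O(rcA_0)$. By symmetry, let $\eta\le1/2$.

Suppose first that $A(\eta')\ge A_0^{5/4}$. Then $\Gamma_\eta''\ge cA_0^{5/4}$ by (23). On the other hand,

$$
-\lambda\phi''(\xi)=\frac{\lambda\,\delta\bar\delta}{\xi\bar\xi\,(\xi\star\delta)(1-\xi\star\delta)}\le\frac{\lambda\delta}{(p\bar p)^2}=O\!\left(r^3cA_0^{3/2}\right).
$$

Hence $\Gamma_\eta+\lambda\phi$ is eventually convex. Jensen's inequality and (21) give (15).

Suppose next that $A(\eta')<A_0^{5/4}$. Then $\eta=\eta'>\beta$ and

$$
k\,(t_0-\bar\eta/\eta)>u(\beta)/4 .
$$

Both factors on the left are bounded above, so both are bounded below by positive constants. Consequently $1/c=O(1/r)$, and $h(\eta)-h(\beta)$ is bounded below by a positive constant.

By (7), $G(\beta)\le2A_0\le2\lambda/c$. The right side of (15) is thus at most

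$$
\lambda\left(2/c+h(\beta)-h(\eta)+h(\delta)\right),
$$

which is eventually negative. The left side is at least $\Gamma_\eta(\eta)=G(\eta)\ge0$, because $\Gamma_\eta$ is convex. So (15) holds again.

**Case 2: $c\to0$.** Then $p\to0$ and $q\le e^{-r}\le\theta p$. Also $A_1=(1+2z)e^zq=(1+o(1))q$. Fix $\delta<1/2$ with $\delta/\bar\delta>\theta$. Eventually $A_1\le\min\{1/16,\ p\delta/\bar\delta\}$, so Appendix A applies.

Let $\Psi(\xi)=1/(\xi\bar\xi)$. With $s=\log(\bar\xi/\xi)$ we have

$$
\Psi'(\xi)=-\omega(s),\qquad\Psi''(\xi)=\frac2{\xi^3}+\frac2{\bar\xi^3}=\frac{\omega'(s)}{\xi\bar\xi}.
$$

By (14) and (23),

$$
\Gamma_\eta''=(1+o(1))\,cq\,\Psi''. \tag{25}
$$

On $[\beta,\bar\beta]$, the functions $t$ and $1/t$ and their first two derivatives are bounded, and $\bar\xi t+\xi/t=\Psi-3$. Expanding the first term of (7) in $c$ shows that its $j$th derivative is $cq\,\Psi^{(j)}+O(c^2q+cq^2)$ for $j=1,2$. The first two derivatives of the $m$th term are $O(mcA_0^m)$. Hence

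$$
G''=cq\left(\Psi''+o(1)\right)\ \text{ on }[\beta,\bar\beta],\qquad\lambda=cq\left(\frac{\omega(s_0)}{s_0}+o(1)\right). \tag{26}
$$

Let $K$ equal $G$ on $[\beta,\bar\beta]$ and $\Lambda$ elsewhere. By the definition of $\lambda$, the function $K$ is continuously differentiable. By (21) and (22), $\Lambda(\eta)\le K(\eta)\le\Gamma_\eta(\eta)$ for all $\eta$. We claim that

$$
\Theta(\xi)=\Gamma_\eta(\xi)-K(\xi)-\lambda h(\xi\star\delta)
$$

is eventually convex on $[p,\bar p]$.

The last term contributes at least $4(1-2\delta)^2\lambda$ to $\Theta''$, which by (26) is at least a positive constant times $cq$. On $[\beta,\bar\beta]$ this dominates $\Gamma_\eta''-G''=o(cq)$.

Outside $[\beta,\bar\beta]$ we have $|s|\ge s_0$, so $\omega'(s)\ge\omega'(s_0)$. By (25) and (26),

$$
\xi\bar\xi\left(\Gamma_\eta''-\Lambda''\right)\ge cq\left(\omega'(s_0)-\frac{\omega(s_0)}{s_0}-o(1)\right).
$$

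This is eventually positive, since $\omega$ is strictly convex on $[0,\infty)$, $\omega(0)=0$, and $s_0$ has a positive limit. The claim follows.

Jensen's inequality for $\Theta$, together with the bounds on $K$, now gives

$$
\mathbb E\,\Gamma_\eta(\xi)\ge\mathbb E\left[\Lambda(\xi)+\lambda h(\xi\star\delta)\right]-\lambda h(\eta\star\delta).
$$

Since $\Lambda(\xi)+\lambda h(\xi\star\delta)+\lambda\phi(\xi)$ does not depend on $\xi$, this is (15). ∎

## REFERENCES

[1] A. Kipnis, S. Rini and A. J. Goldsmith, "Indirect rate-distortion function of a binary i.i.d source," arXiv:1505.04875, 2015.

[2] R. Dobrushin and B. Tsybakov, "Information transmission with additional noise," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[3] J. Wolf and J. Ziv, "Transmission of noisy information to a noisy receiver with minimum distortion," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[4] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

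[5] H. Witsenhausen, "Indirect rate distortion problems," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[6] R. M. Gray, "Information rates of autoregressive processes," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[7] K. Eswaran and M. Gastpar, "Remote source coding under Gaussian noise: Dueling roles of power and entropy power," arXiv:1805.06515.

[8] M. Gastpar and E. Sula, "Shannon bounds for quadratic rate-distortion problems," arXiv:2409.14822.

[9] D. L. Donoho, "The Kolmogorov sampler," Tech. Rep., Dept. of Statistics, Stanford University, 2002.

[10] T. Weissman and E. Ordentlich, "The empirical distribution of rate-constrained source codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[11] D. Song, A. Özgür and T. Weissman, "The performance of compression-based denoisers," arXiv:2512.14539.

[12] A. Kipnis, S. Rini and A. J. Goldsmith, "Compress-and-estimate and the Shannon risk," arXiv:1602.02201.

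[13] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] S. Verdú and T. Weissman, "The information lost in erasures," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[15] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[16] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, vol. 34, 2006.
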